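# TIGHT COMPLEXITY OF A RANDOMIZED NONMONOTONE ENHANCED PROXIMAL DC ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized nonmonotone enhanced proximal DC algorithm of Lu and Zhou minimizes a convex function minus the maximum of $I$ smooth convex pieces. To save work when $I$ is large, it samples one nearly active piece per iteration. It accepts a trial point by comparison with the largest of the last $N+1$ objective values. We determine the cost of combining these two devices. Suppose that $I\ge2$, the objective is $G$-Lipschitz on the initial level set, the initial optimality gap is at most $\Delta$, and the proximal parameter equals the gradient Lipschitz constant $L$ of the smooth convex term. Measure approximate D-stationarity by the decrease that the subproblems predict. For every $\epsilon$ below a threshold independent of $I$, the worst-case expected number of iterations needed to reach an $\epsilon$-D-stationary point is

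$$\frac{L\Delta}{\epsilon^2}\min_{1\le q\le N+1} I^{\lceil (N+1)/q\rceil}\Big(\frac G\epsilon\sqrt{\frac Lc}\,\Big)^{2^q-2}$$

up to factors depending only on $N$, where $c$ is the sufficient-decrease constant. As $\epsilon\to0$, the dependence on $I$ is therefore $I^{N+1}$, although solving the subproblems of all pieces costs only a factor $I$. When $c/L$ is small, the exponent $N+1$ already occurs for a sparse regression model with a diagonal matrix. Damping the reference value restores linear dependence on $I$.

**Key words.** nonsmooth DC programming, D-stationary point, nonmonotone line search, randomized algorithm, worst-case complexity

**AMS subject classifications.** 90C26, 90C60, 65K05

## 1. Introduction.

Many nonconvex models in statistics and engineering are difference-of-convex (DC) programs of the form

$$\min_{x\in\Re^n}\{F(x):=f(x)-g(x)\},\tag{1.1}$$

where

$$f(x)=f_s(x)+f_n(x),\qquad g(x)=\max_{1\le i\le I}\psi_i(x).\tag{1.2}$$

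We work under the standing hypotheses of Lu and Zhou [14].

*Assumption 1.*

(a) The function $f_n$ is proper, closed, and convex, and its proximal operator is available.

(b) The function $f_s$ is convex and has an $L$-Lipschitz gradient on $\Re^n$, with $L>0$.

(c) Each *piece* $\psi_i$ is a convex $C^1$ function on $\Re^n$.

(d) The infimum $F^*$ of $F$ is finite.

A standard example is the sparse regression model [7]

$$\min_{x\in\Re^n}\Big\{\frac12\|Ax-b\|^2+\lambda\Big(\|x\|_1-\sum_{j=1}^K|x_{[j]}|\Big)\Big\},\tag{1.3}$$

in which the sum runs over the $K$ entries of largest magnitude. Its pieces are the functions $\lambda\langle s,x\rangle$, where $s\in\{0,\pm1\}^n$ has $K$ nonzero entries.

The DC algorithm (DCA) and its proximal version [7] linearize $g$ with one subgradient, and in general reach only critical points. The enhanced DCA of Pang, Razaviyayn, and Alvarado [17] solves one subproblem for each index in

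$$\mathcal A_\eta(x)=\{i:\psi_i(x)\ge g(x)-\eta\}.$$

Its accumulation points are *D-stationary*, meaning that $\partial g(x)\subseteq\partial f(x)$. The same authors gave a version that samples a single index. Lu, Zhou, and Sun [15] simplified the subproblems, introduced approximate $(\alpha,\eta)$-D-stationarity, and bounded the iteration complexity of their methods.

Lu and Zhou [14] then brought in the nonmonotone line search of Grippo, Lampariello, and Lucidi [11]. Their deterministic line-search method, which we call NEPDCA, examines all of $\mathcal A_\eta(x^k)$. For large $I$ they proposed a randomized method, which we call RNEPDCA. It draws one index uniformly from $\mathcal A_\eta(x^k)$ and accepts the resulting trial point $x^+$ if

$$F(x^+)\le R_k-\frac c2\|x^+-x^k\|^2,\qquad R_k:=\max_{[k-N]_+\le j\le k}F(x^j).\tag{1.4}$$

Under a uniform continuity assumption, its accumulation points are almost surely D-stationary [14, Theorem 3]. To our knowledge its complexity has not been studied. Recent work [5, 10, 12, 16] develops other ways of randomizing. In particular, Feng and Yuan [5] point out that index sampling may waste many iterations on rejected trial points.

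We ask whether sampling still saves work when it is combined with the test (1.4). Each device alone looks inexpensive. A useful piece is drawn once in at most $I$ draws on average. For gradient-related directions, nonmonotone line searches retain an $O(\epsilon^{-2})$ complexity [2, 8], which is also the order for DCA on smooth problems [9]. One might therefore expect a bound of order $(N+1)I\epsilon^{-2}$.

The true order is quite different. Suppose that $I\ge2$, $F(x^0)-F^*\le\Delta$, and $F$ is $G$-Lipschitz on the initial level set. Define

$$\kappa=\frac G\epsilon\sqrt{\frac Lc},\qquad \Phi_N(I,\kappa)=\min_{1\le q\le N+1}I^{\lceil (N+1)/q\rceil}\kappa^{2^q-2}.\tag{1.5}$$

Call a point $\epsilon$-D-stationary if no nearly active piece predicts a decrease larger than $\epsilon^2/L$ (Definition 1). For proximal parameter $L$ and all $\epsilon$ below a threshold independent of $I$, we prove that the worst-case expected time to reach such a point is $\Phi_N(I,\kappa)L\Delta/\epsilon^2$, up to factors depending only on $N$. The same holds for the Barzilai–Borwein rule started at $L$, with factors depending also on $c/L$. For the memory $N=5$ used in the experiments of [14],

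$$\Phi_5(I,\kappa)=\min\{I^6,\ I^3\kappa^2,\ I^2\kappa^6,\ I\kappa^{62}\}.$$

In comparison, NEPDCA with proximal parameter $L$ solves at most $IL\Delta/\epsilon^2$ subproblems.

The loss is caused by accepted trial points. A nearly active piece can point uphill, unlike a gradient-related direction or a block step in the randomized nonmonotone method of [13]. Such a piece can carry the iterate back toward $R_k$, and (1.4) allows the remaining distance to be squared at every step. The reference value then falls appreciably only when several useful draws occur close together.

We also prove three related results.

- With cyclic order in place of sampling, and in the same setting, the worst-case number of iterations grows at least like $\epsilon^{-2^{\min\{I,N+1\}}}$.
- For proximal parameter $L$ and small $c/L$, the exponent $N+1$ occurs on (1.3) with a diagonal matrix.
- Damping the reference value in the manner of Zhang and Hager [20] gives an $O(I\epsilon^{-2})$ bound under Assumption 1 alone.

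Section 2 states the algorithm and the basic estimates. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats model (1.3), and section 6 concludes.

### 1.1. Notation.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=\langle x,Qx\rangle$, and $[t]_+=\max\{t,0\}$. The initial level set is $\mathcal L(x^0)=\{x:F(x)\le F(x^0)\}$. The convex model of piece $i$ at $x$ is

$$\ell_i(y;x)=f_s(x)+\langle\nabla f_s(x),y-x\rangle+f_n(y)-\psi_i(x)-\langle\nabla\psi_i(x),y-x\rangle .$$

Assumption 1 gives

$$F(y)\le\ell_i(y;x)+\frac L2\|y-x\|^2\qquad\forall x,y,i.\tag{1.6}$$

## 2. Technical preliminaries.

We begin with the method to be analyzed.

**ALGORITHM 1** (RNEPDCA [14, Algorithm 2]).

(0) Fix $x^0\in\mathrm{dom}(F)$, $\eta>0$, $\rho>1$, $c\in(0,L)$, $0<\underline\alpha\le\overline\alpha$, and an integer $N\ge0$. Start with $k=0$.

(1) Draw $i_k$ uniformly from $\mathcal A_\eta(x^k)$ and select $\alpha_{k,0}\in[\underline\alpha,\overline\alpha]$. The *trial values* are $\alpha_{k,0}$ and those numbers $\alpha_{k,0}\rho^j$, $j\ge1$, that are less than $\rho L$.

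(2) For the trial values $\alpha$ in increasing order, compute

$$x^+=\operatorname*{argmin}_y\Big\{\ell_{i_k}(y;x^k)+\frac\alpha2\|y-x^k\|^2\Big\}.$$

The first $x^+$ satisfying (1.4) becomes $x^{k+1}$. If there is none, let $x^{k+1}=x^k$.

(3) Increase $k$ by one and return to step (1).

*Remark 1.*

(i) The point $x^{k+1}$ always satisfies (1.4). Hence $\{R_k\}$ is nonincreasing, $R_k\ge F^*$, and $\{x^k\}\subseteq\mathcal L(x^0)$.

(ii) We single out two rules for $\alpha_{k,0}$, both presupposing $\underline\alpha\le L\le\overline\alpha$. The *constant rule* is $\alpha_{k,0}=L$; it solves exactly one subproblem per iteration. The *BB rule* (see [1] and [14, (3.3)]) starts here with $\alpha_{0,0}=L$. For $k\ge1$ and $d=x^k-x^{k-1}\ne0$, it projects $\langle d,\nabla f_s(x^k)-\nabla f_s(x^{k-1})\rangle/\|d\|^2$ onto $[\underline\alpha,\overline\alpha]$. If $d=0$, it takes $\overline\alpha$.

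Set

$$(\tilde\alpha,\gamma)=\begin{cases}(L,\,1)&\text{under the constant rule},\\ \big(\max\{\overline\alpha,\rho L\},\,c/(2L)\big)&\text{under any other rule},\end{cases}\qquad \hat\alpha=\frac{\tilde\alpha^2}{L-c}.$$

All trial values are at most $\tilde\alpha$, and the largest one in each iteration is at least $L$. Our stationarity measure puts a tolerance on an inequality of the type that defines $(\alpha,\eta)$-D-stationarity in [15].

**DEFINITION 1.** *For $x\in\mathrm{dom}(F)$, let*

$$\Gamma_i(x)=F(x)-\min_y\Big\{\ell_i(y;x)+\frac{\hat\alpha}2\|y-x\|^2\Big\},\qquad\Gamma(x)=\max_{i\in\mathcal A_\eta(x)}\Gamma_i(x).$$

*The point $x$ is $\epsilon$-D-stationary if $\Gamma(x)\le\epsilon^2/L$. We denote by $T_\epsilon$ the first $k$ for which $x^k$ is $\epsilon$-D-stationary.*

If $\psi_i(x)=g(x)$, then $\Gamma_i(x)\ge0$. Thus $\Gamma\ge0$. When $f_n=0$ and $I=1$, one has $\Gamma=\|\nabla F\|^2/(2\hat\alpha)$, so $\epsilon$ has the scale of a gradient norm.

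**PROPOSITION 1.** *If $\{y^j\}\subseteq\mathrm{dom}(F)$, $y^j\to\bar x$, and $\Gamma(y^j)\to0$, then $\bar x$ is D-stationary.*

*Proof.* Let $\psi_i(\bar x)=g(\bar x)$. Then $i\in\mathcal A_\eta(y^j)$ for large $j$, so

$$F(y^j)\le\Gamma(y^j)+\ell_i(y;y^j)+\frac{\hat\alpha}2\|y-y^j\|^2\qquad\forall y.$$

By lower semicontinuity, $\ell_i(\bar x;\bar x)=F(\bar x)\le\ell_i(y;\bar x)+\hat\alpha\|y-\bar x\|^2/2$ for all $y$. Hence $0\in\nabla f_s(\bar x)+\partial f_n(\bar x)-\nabla\psi_i(\bar x)$. This inclusion for all active $i$ characterizes D-stationarity [14, Proposition 1]. ∎

**PROPOSITION 2.** *Let $x\in\mathrm{dom}(F)$ and $0<\alpha\le\tilde\alpha$. Suppose that $x^+=x+d$ minimizes $\ell_i(\cdot\,;x)+\alpha\|\cdot-x\|^2/2$. Then*

$$F(x^+)+\frac c2\|d\|^2\le F(x)-\Gamma_i(x)+(L-\alpha)\|d\|^2.\tag{2.1}$$

*Proof.* The vector $-\alpha d$ is a subgradient of $\ell_i(\cdot\,;x)$ at $x^+$, so

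$$\ell_i(y;x)\ge\ell_i(x^+;x)+\alpha\|d\|^2-\alpha\langle d,y-x\rangle\qquad\forall y.$$

Adding $\hat\alpha\|y-x\|^2/2$ and minimizing over $y$ gives

$$F(x)-\Gamma_i(x)\ge\ell_i(x^+;x)+\Big(\alpha-\frac{\alpha^2}{2\hat\alpha}\Big)\|d\|^2 .$$

Now use $\alpha^2/\hat\alpha\le L-c$ and (1.6). ∎

Call iteration $k$ *productive* if $\Gamma_{i_k}(x^k)=\Gamma(x^k)$. Given the past, this event has probability at least $1/I$.

**COROLLARY 1.** *If iteration $k$ is productive, then $F(x^{k+1})\le R_k-\gamma\Gamma(x^k)$. This remains true if $R_k$ is replaced, here and in the acceptance test, by any number not smaller than $F(x^k)$.*

*Proof.* By (2.1), every trial value $\alpha\ge L$ passes the test, so some trial point $x^k+d$ is accepted. Let $s=R_k-F(x^{k+1})\ge c\|d\|^2/2$. If the accepted $\alpha$ is at least $L$, then (2.1) gives $\Gamma(x^k)\le s$. Otherwise it gives $\Gamma(x^k)\le s+(L-c/2)\|d\|^2\le2Ls/c$. ∎

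*Remark 2.* NEPDCA [14, Algorithm 1], which requires $c<L/2$, accepts $\alpha=L$ at once (see the proof of [14, Theorem 1]). It selects the index in $\mathcal A_\eta(x^k)$ that minimizes the left side of (2.1). Under the constant rule it therefore satisfies $F(x^{k+1})\le F(x^k)-\Gamma(x^k)$. If $F(x^0)-F^*\le\Delta$, it reaches an $\epsilon$-D-stationary point within $L\Delta/\epsilon^2$ iterations, each with at most $I$ subproblems.

## 3. Upper complexity bounds.

We first analyze Algorithm 1 and then a variant with a damped reference value.

### 3.1. RNEPDCA with the max-type reference value.

The next estimate limits how quickly the iterates can return to the reference value. It quantifies the induction step in the classical convergence proofs [11], [19, Lemma 4].

**PROPOSITION 3.** *Let $F$ be $G$-Lipschitz on $\mathcal L(x^0)$, and put $\omega=c/(8G^2)$. If $t\le k$, $0<\delta\le1/(2\omega)$, and $F(x^k)\le R_t-\delta$, then $F(x^{k+1})\le R_t-\omega\delta^2$.*

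*Proof.* If $\|x^{k+1}-x^k\|\le\delta/(2G)$, then $F(x^{k+1})\le R_t-\delta/2\le R_t-\omega\delta^2$. Otherwise (1.4) gives $F(x^{k+1})\le R_k-\omega\delta^2$, and $R_k\le R_t$. ∎

**THEOREM 1.** *Let $I\ge2$, $\epsilon>0$, and $F(x^0)-F^*\le\Delta$. For any rule selecting $\alpha_{k,0}$, Algorithm 1 satisfies the following bounds.*

(i) *Under Assumption 1 alone,*

$$\mathbf E[T_\epsilon]\le2I^{N+1}\Big(1+\frac{L\Delta}{\gamma\epsilon^2}\Big).$$

(ii) *If also $F$ is $G$-Lipschitz on $\mathcal L(x^0)$ and $\epsilon\le G$, then for $q=1,\dots,N+1$,*

$$\mathbf E[T_\epsilon]\le2qI^{\lceil(N+1)/q\rceil}\Big(1+\frac{L\Delta}{\gamma\epsilon^2}\Big(\frac{8\kappa^2}{\gamma}\Big)^{2^{q-1}-1}\Big).$$

*In both bounds, $I$ may be replaced by any integer at least $2$ that bounds $|\mathcal A_\eta(x^k)|$ along all realizations.*

*Proof.* We prove (ii). The case $q=1$ does not use Proposition 3 and gives (i).

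Put $r=\lceil(N+1)/q\rceil$, $\delta_1=\gamma\epsilon^2/L$, and $\delta_{j+1}=\omega\delta_j^2$. Since $\omega\delta_1=\gamma/(8\kappa^2)\le1/8$, the $\delta_j$ decrease, and

$$\delta_q=\delta_1\big(\gamma/(8\kappa^2)\big)^{2^{q-1}-1}.$$

Let $p_k\ge1/I$ be the conditional probability that iteration $k$ is productive. Using an auxiliary coin, *mark* a productive iteration with probability $1/(Ip_k)$. Every iteration is then marked with conditional probability exactly $1/I$, so the marks are independent. Divide the iterations into consecutive blocks of length $q$, and call a block marked if its first iteration is marked.

Suppose that $r$ consecutive marked blocks begin at iteration $t$ and that $t+qr\le T_\epsilon$. Let $k$ be the first iteration of any of these blocks. Corollary 1 gives $F(x^{k+1})\le R_t-\delta_1$, and then Proposition 3 gives

$$F(x^{k+j})\le R_t-\delta_j\le R_t-\delta_q,\qquad j=1,\dots,q.$$

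This covers all of $x^{t+1},\dots,x^{t+qr}$. Since $qr\ge N+1$, we obtain

$$R_{t+qr}\le R_t-\delta_q .$$

The reference value can fall by at most $\Delta$ in total. Thus $T_\epsilon$ is smaller than the time needed to complete $\lfloor\Delta/\delta_q\rfloor+1$ disjoint runs of $r$ marked blocks. The expected number of blocks needed for one run is $I+I^2+\dots+I^r\le2I^r$ [4, section XIII.7]. This proves the bound. The number $I$ entered only through $p_k\ge1/I$, which gives the last assertion. ∎

### 3.2. RNEPDCA with a damped reference value.

The proof above needs a run of productive iterations because a single one may leave $R_k$ unchanged. The averaging idea of Zhang and Hager [20], used for proximal gradient methods in [3], removes this difficulty.

**ALGORITHM 2.** Fix $\theta\in(0,1]$. Run Algorithm 1 with $R_k$ in the test (1.4) replaced by $\bar R_k$, where $\bar R_0=F(x^0)$ and

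$$\bar R_{k+1}=\min\big\{R_{k+1},\ (1-\theta)\bar R_k+\theta F(x^{k+1})\big\}.$$

**THEOREM 2.** *Let Assumption 1 hold and $F(x^0)-F^*\le\Delta$. Then Algorithm 2 satisfies*

$$\mathbf E[T_\epsilon]\le\frac{IL\Delta}{\theta\gamma\epsilon^2}\qquad\forall\epsilon>0.$$

*Almost surely, all its accumulation points are D-stationary.*

*Proof.* By induction, $F(x^{k+1})\le\bar R_{k+1}\le\bar R_k$. At a productive iteration, Corollary 1 gives

$$\bar R_k-\bar R_{k+1}\ge\theta\big(\bar R_k-F(x^{k+1})\big)\ge\theta\gamma\Gamma(x^k).$$

Taking expectations and summing yields $\mathbf E[\sum_k\Gamma(x^k)]\le I\Delta/(\theta\gamma)$. The sum is at least $T_\epsilon\epsilon^2/L$, which proves the bound. Moreover, $\Gamma(x^k)\to0$ almost surely, and Proposition 1 applies. ∎

## 4. Lower complexity bounds.

We now show that Theorem 1 has the right order. Let $I\ge2$, positive numbers $L,G,\Delta$, and the parameters of Algorithm 1 be given. Define

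$$\epsilon_0=\min\Big\{\frac G8\sqrt{\frac L{\hat\alpha}},\ \frac G{8(N+1)},\ \sqrt{\frac{L\min\{\Delta,\eta\}}{18(N+1)^3}}\Big\},$$

$$\tau_q=4(N+1)\Big(\frac{16(N+1)}{\kappa^2}\Big)^{2^{q-1}-1},\qquad S=\frac4{I^{N+1}}+2^{N+1}\sum_{q=2}^{N+1}\frac{\tau_q}{I^{\lceil(N+1)/q\rceil}} .$$

Call an instance of (1.1), with its initial point, *admissible* if it has $I$ pieces, satisfies Assumption 1 and $F(x^0)-F^*\le\Delta$, and $F$ is $G$-Lipschitz on $\mathcal L(x^0)$.

**THEOREM 3.** *Let $0<\epsilon\le\epsilon_0$, and let Algorithm 1 use the constant rule or the BB rule. Each statement below holds for some admissible instance in $\Re^5$ whose pieces are $C^\infty$ and whose objective is $G$-Lipschitz on its whole domain.*

(i) *With probability at least $1/2$, $T_\epsilon\ge L\Delta/(4S\epsilon^2)$.*

(ii) *If the indices are instead taken in the cyclic order $1,2,\dots,I,1,\dots$, skipping any outside $\mathcal A_\eta(x^k)$, then $T_\epsilon\ge IL\Delta/(4\tau_q\epsilon^2)$ with $q=\min\{I,N+1\}$.*

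As is common in worst-case analysis (e.g., [18]), we prescribe the iterates first and interpolate afterwards. Here this must be done for all outcomes of the draws simultaneously.

Replacing every function $h$ of an instance by $(\epsilon^2/L)h(Lx/\epsilon)$ transforms the case $L=\epsilon=1$ into the general case and leaves $\kappa$ unchanged. We therefore assume $L=\epsilon=1$ until Theorem 3 is proved. Put $\beta=G/2$ and $\zeta=c/\beta^2=4/\kappa^2$. Then $c<1$, and $\epsilon\le\epsilon_0$ gives

$$\beta^2\ge16\hat\alpha\ge16,\qquad\zeta\le\frac1{16(N+1)^2},\qquad\min\{\Delta,\eta\}\ge18(N+1)^3.\tag{4.1}$$

### 4.1. A scalar model of the objective values.

Fix an integer horizon $H\ge1$ and put $\sigma=1/H$. Consider the words $w$ of length $|w|\le H$ in the letters 1 and 2. Letter 1 will mean that piece 1 is drawn, and letter 2 that some other piece is drawn.

We assign a value $v_w$ to each word, starting with $v_\emptyset=0$. Let $R_w$ be the largest value of a prefix of $w$ of length at least $|w|-N$, and let $D_w=R_w-v_w\ge0$. For $|w|<H$, define

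$$v_{w1}=v_w-4,\qquad v_{w2}=R_w-\zeta D_w^2-\sigma_w,\qquad h_w=v_{w2}-v_w .\tag{4.2}$$

We process the words in order of length and choose $\sigma_w\in[\sigma/2,\sigma]$ so that $v_{w2}$ is not congruent modulo 4 to any value defined earlier. All the values are then distinct and nonpositive.

Along a fixed word with letters $w_0,\dots,w_{H-1}$, write $v_k,R_k,D_k$ for the quantities of its prefix of length $k$.

**PROPOSITION 4.** *The values (4.2) have the following properties.*

(i) *$D_w\le4N$ and $-\sigma\le h_w\le D_w$.*

(ii) *Along any word, $R_k$ is nonincreasing and equals $0$ for $k\le N$. For $0\le t<H-N$,*

$$R_{t+N}-R_{t+N+1}\le2\sigma+B_t.$$

*Here $B_t=0$ if $w_t=2$, and $B_t=4$ if $w_t=\dots=w_{t+N}=1$. In the remaining case $B_t=\tau_q$, where $q-1\ge1$ is the length of the longest run of 2s in $w_t,\dots,w_{t+N}$.*

(iii) *Define $e_w=4$ for $|w|=H$, and $e_w=e_{w2}+|h_w|+h_w^2+\sigma$ otherwise. Then $4\le e_w\le16(N+1)^3$.*

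*Proof.* (i) Suppose inductively that no letter of $w$ has lowered the value by more than 4. Then $D_w\le4N$, so $\zeta D_w\le1$ and

$$h_w=D_w-\zeta D_w^2-\sigma_w\in[-\sigma,D_w].$$

Since $\sigma\le1$, the induction continues.

(ii) Put $s_k=R_k-v_{k+1}$, which is positive by (4.2). Hence $R_{k+1}\le R_k$ and $D_{k+1}\le s_k$. Also $R_k=v_0=0$ for $k\le N$. We have two estimates:

$$R_{t+N}-R_{t+N+1}\le[v_t-v_{t+1}]_+,\tag{4.3}$$

$$R_{t+N}-R_{t+N+1}\le s_j\qquad(t\le j\le t+N).\tag{4.4}$$

Here (4.3) follows from $R_{t+N}\le\max\{v_t,R_{t+N+1}\}$ and $v_{t+1}\le R_{t+N+1}$. For (4.4), observe that $R_{t+N+1}\ge v_{j+1}=R_j-s_j\ge R_{t+N}-s_j$.

Inequality (4.3) settles the first two cases. In the third case $N\ge1$, and the longest run of 2s follows a letter $w_j=1$ with $j\ge t$. Thus $s_j=D_j+4\le\tau_1$ and

$$s_{j+a}\le\zeta s_{j+a-1}^2+\sigma,\qquad a=1,\dots,q-1.$$

We have $\tau_{a+1}=\zeta\tau_a^2\le\tau_a$ and, by (4.1), $4\zeta(\tau_1+1)\le1$. Therefore

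$$\zeta(\tau_a+2\sigma)^2+\sigma=\tau_{a+1}+4\zeta\sigma(\tau_a+\sigma)+\sigma\le\tau_{a+1}+2\sigma .$$

By induction $s_{j+q-1}\le\tau_q+2\sigma$, and (4.4) applies.

(iii) The number $e_w-4$ is a sum of at most $H$ terms $|h|+h^2+\sigma$, taken along $w,w2,w22,\dots$. In the first $N$ terms, $|h|\le4N+1$. In every later term, each of the last $N$ letters has lowered the value by at most $\sigma$. There $D\le N\sigma$, and so $|h|\le(N+1)\sigma$. Consequently,

$$e_w\le4+N(4N+1)(4N+2)+(N+1)(N+2)+1\le16(N+1)^3.\qquad∎$$

### 4.2. A DC program realizing the scalar model.

We use one coordinate for the value $v_w$. Four more coordinates record $w$ at a negligible cost in step length. For these we use a cyclic polytope, in which any two vertices span an edge [6].

**PROPOSITION 5.** *There exist an admissible instance in $\Re^5$, with the regularity stated in Theorem 3, and distinct points $x_w$ with $x^0=x_\emptyset$, such that the following holds. Let $k=|w|<H$ and $v_w\ge5-\Delta$. Suppose that $x^0,\dots,x^k$ are the points indexed by the prefixes of $w$. Then*

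(i) *$\mathcal A_\eta(x^k)=\{1,\dots,I\}$;*

(ii) *$x^{k+1}=x_{w1}$ if $i_k=1$, and $x^{k+1}=x_{w2}$ otherwise;*

(iii) *$\Gamma(x^k)>1$.*

*Proof.* Write $x=(y,z)\in\Re\times\Re^4$. Choose distinct real numbers $t_w$, and for a small $\mu>0$ let

$$z_w=\mu(t_w,t_w^2,t_w^3,t_w^4),\qquad x_w=(v_w/\beta,\,z_w).$$

Let $Z$ be the convex hull of the $z_w$, and put

$$X=[(1-\Delta)/\beta,\,0]\times Z,\qquad Q=\mathrm{Diag}(\beta^2/4,1,1,1,1).$$

Take $f_s(x)=\|x\|^2/2$. Let $f_n(x)=(\beta^2/4-1)y^2/2$ on $X$ and $f_n=\infty$ elsewhere. Then $f_n$ is convex, its proximal operator is given by a convex quadratic program, and $f=\|\cdot\|_Q^2/2$ on $X$.

*The first piece.* Let $\chi$ be a $C^\infty$ function on $\Re^5$ that equals 1 near the origin. Take its support in a ball about the origin of radius less than $\min_{w\ne w'}|v_w-v_{w'}|/\beta$. This choice does not depend on $\mu$. Define

$$\phi(x)=\sum_{|w|<H}\chi(x-x_w)\langle z_w-z_{w1},\,z-z_w\rangle,\qquad\psi_1(x)=\frac12\|x\|_Q^2-\beta y-\phi(x).$$

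Each term of $\phi$ is $\mu$ times a translate of a fixed smooth function with compact support. We can therefore fix $\mu$ so small that $|\phi|$, $\|\nabla\phi\|$, and $\|\nabla^2\phi\|$ are at most 1 everywhere, and

$$(\mathrm{diam}\,Z)^2\le\min\{\sigma/2,\ 1/(2\hat\alpha)\}.\tag{4.5}$$

Then $\psi_1$ is convex. Moreover, $\phi(x_w)=0$ for all $w$, and $\nabla\phi(x_w)=(0,z_w-z_{w1})$ for $|w|<H$. By (4.2),

$$\nabla\psi_1(x_w)=Qx_{w1}\qquad(|w|<H).\tag{4.6}$$

*The other pieces.* For $|w|<H$, expanding a quartic polynomial gives an affine function $\pi_w$ on $\Re^4$ with

$$\pi_w(z_{w'})=(t_{w'}-t_w)^2(t_{w'}-t_{w2})^2\qquad\forall w'.$$

Thus $\pi_w\ge0$ on $Z$, and among the points $z_{w'}$ it vanishes exactly at $z_w$ and $z_{w2}$. For $M>0$ define

$$p_w(x)=v_w+e_w-\frac12\|x_{w2}-x_w\|_Q^2+\frac12\|x-x_{w2}\|_Q^2+M\pi_w(z).$$

By (4.5), $\|x_{w2}-x_w\|_Q^2/2\le h_w^2/8+\sigma/4$. The recursion for $e_w$ therefore gives

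$$p_w(x_w)=v_w+e_w,\qquad p_w(x_{w2})>v_{w2}+e_{w2}.\tag{4.7}$$

For $M$ large enough,

$$p_w(x_{w'})>p_{w'}(x_{w'})\qquad\text{whenever }w\ne w'\text{ and }|w|,|w'|<H.\tag{4.8}$$

Indeed, for $w'=w2$ this is (4.7), and for every other $w'\ne w$ we have $\pi_w(z_{w'})>0$. In addition, (4.7) and $e_{w2}\ge4$ imply

$$p_w(x)\ge v_{w2}+4+\frac18(\beta y-v_{w2})^2\ge\beta y+2\qquad\forall x\in X.\tag{4.9}$$

The functions $a_w=\|\cdot\|_Q^2/2-p_w$ are affine. By (4.8), their maximum coincides with $a_w$ near $x_w$. Let $\psi_2$ be the convolution of this maximum with an even $C^\infty$ probability density of sufficiently small support. Then $\psi_2$ is convex and smooth, equals $a_w$ near $x_w$, and differs from $\max_wa_w$ by at most $1/2$. Finally, set $\psi_i=\psi_2-(i-2)/I$ for $3\le i\le I$.

By (4.9) and $|\phi|\le1$, we have $\psi_2<\psi_1$ on $X$. Hence $F=\beta y+\phi$ on $X$. This function is $G$-Lipschitz and bounded below by $-\Delta$, and $F(x_w)=v_w$ whenever $x_w\in X$. In particular $F(x^0)=0$, and the instance is admissible. It remains to verify (i)–(iii).

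(i) By (4.7), Proposition 4(iii), and (4.1), we have $g(x_w)-\psi_i(x_w)\le e_w+1\le\eta$ for every $i$.

(ii) Consecutive iterates so far are distinct and $\nabla f_s$ is the identity, so both rules give $\alpha_{k,0}=1$. For this value, the subproblem is to minimize $f(x)-\langle\nabla\psi_{i_k}(x_w),x\rangle$. Both $x_{w1}$ and $x_{w2}$ lie in $X$, because $v_w\ge5-\Delta$. Also $R_k=R_w$.

If $i_k=1$, the solution is $x_{w1}$ by (4.6). The squared step length is at most $16/\beta^2+\sigma/2\le2$, and $F$ falls by 4. Thus (1.4) holds.

If $i_k\ge2$, the subproblem is to minimize $p_w$ over $X$, and its solution is $x_{w2}$. Since $h_w^2\le D_w^2+\sigma^2$,

$$\frac c2\|x_{w2}-x_w\|^2\le\frac\zeta2(D_w^2+\sigma^2)+\frac\sigma4\le\zeta D_w^2+\frac\sigma2\le R_w-v_{w2}.$$

Thus (1.4) holds again.

(iii) Put $d=x_{w1}-x_w$. By (4.6),

$$\ell_1(x_{w1};x_w)+\frac12\|d\|^2=F(x_w)-\frac12\|d\|_Q^2\le F(x_w)-2.$$

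Using (4.1) and (4.5), we obtain $\Gamma_1(x_w)\ge2-\hat\alpha\|d\|^2/2\ge2-\frac12-\frac14>1$. ∎

### 4.3. The worst-case complexity.

*Proof of Theorem 3.* Suppose that a word of length $H$ satisfies

$$-R_{H-1}\le\Delta/2+4.\tag{4.10}$$

By Proposition 4 and $\Delta\ge8N+18$, we then have $v_k\ge R_{H-1}-4N\ge5-\Delta$ for every $k<H$. If the indices spell this word, Proposition 5 and induction give $T_\epsilon\ge H$.

(i) Take $H=\lceil\Delta/(4S)\rceil$. Generate $H$ independent uniform indices in advance, and let the algorithm use them for as long as $\mathcal A_\eta(x^k)=\{1,\dots,I\}$. The corresponding letters are independent, and each equals 1 with probability $1/I$.

A window $w_t,\dots,w_{t+N}$ consists only of 1s with probability $I^{-(N+1)}$. If it begins with 1 and its longest run of 2s has length $q-1$, then it contains at least $\lceil(N+1)/q\rceil$ letters 1. This has probability at most $2^{N+1}I^{-\lceil(N+1)/q\rceil}$. Hence $\mathbf E[B_t]\le S$, and Proposition 4(ii) gives

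$$\mathbf E[-R_{H-1}]\le(H-1)(S+2\sigma)\le\Delta/4+2.$$

By Markov's inequality, (4.10) holds with probability at least $1/2$.

(ii) Take $H=\lceil I\Delta/(4\tau_q)\rceil$ with $q=\min\{I,N+1\}$. In the cyclic word, one letter in every $I$ equals 1. A window beginning with that letter has $B_t=\tau_q$, and $\tau_q\le4$ by (4.1). Therefore

$$-R_{H-1}\le\Big(\frac{H-1}I+1\Big)\tau_q+2\le\frac\Delta4+6,$$

which implies (4.10). ∎

**COROLLARY 2.** *Let $I\ge2$ and $0<\epsilon\le\epsilon_0$. Let $\mathcal T_\epsilon$ be the supremum of $\mathbf E[T_\epsilon]$ for Algorithm 1 over all admissible instances.*

(i) *Under the constant rule, there is a constant $C$ depending only on $N$ such that*

$$\frac1C\,\frac{L\Delta}{\epsilon^2}\,\Phi_N(I,\kappa)\le\mathcal T_\epsilon\le C\,\frac{L\Delta}{\epsilon^2}\,\Phi_N(I,\kappa).$$

*Under the BB rule, the same holds with $C$ depending only on $N$ and $c/L$.*

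(ii) *Under the constant rule, with all other parameters fixed,*

$$\frac{I^{N+1}}{32}\le\liminf_{\epsilon\downarrow0}\frac{\epsilon^2\mathcal T_\epsilon}{L\Delta}\le\limsup_{\epsilon\downarrow0}\frac{\epsilon^2\mathcal T_\epsilon}{L\Delta}\le2I^{N+1}.$$

*Proof.* The upper bounds follow from Theorem 1, since $L\Delta/\epsilon^2\ge1$ and $\kappa\ge1$. Theorem 3(i) gives $\mathcal T_\epsilon\ge L\Delta/(8S\epsilon^2)$. Each term of $S$ is at most $1/\Phi_N(I,\kappa)$ times a constant depending only on $N$. Finally, $S\to4I^{-(N+1)}$ as $\epsilon\downarrow0$. ∎

*Remark 3.*

(i) Since $\epsilon_0$ does not depend on $I$, every regime of $\Phi_N$ occurs. For $N=5$, the exponent of $I$ passes through $6,3,2,1$, with changes at $I=\kappa^{2/3}$, $\kappa^4$, and $\kappa^{56}$.

(ii) For $N=5$ and $I\ge6$, Theorem 3(ii) gives a lower bound of order $\epsilon^{-64}$. This happens although the active piece is used once in every $I$ iterations and no trial point is rejected in the first $H$ iterations.

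## 5. A sparse regression example.

In section 4, the pieces $2,\dots,I$ are never exactly active on $X$, and their curvature is not controlled. The exponent $N+1$ does not depend on these features. We exhibit it for model (1.3), the test problem of [14], whose pieces are linear.

**THEOREM 4.** *Let $n\ge3$ and $m=2(n-1)$. Let Algorithm 1 use the constant rule, and suppose that*

$$\frac cL\le\frac1{(N+1)m^{N+1}},\qquad 200(N+1)^2\epsilon^2\le L\eta .$$

*There are an instance of (1.3), with $K=2$, $A$ diagonal, and $\|A\|^2=L$, and an initial point, with the following properties.*

(i) *$F(x^0)-F^*\le75(N+1)\epsilon^2/L$, and $|\mathcal A_\eta(x^k)|=m$ for all $k$.*

(ii) *With probability at least $1/2$, $T_\epsilon>m^{N+1}/2$.*

(iii) *If the memory is set to zero on the same instance, then $\mathbf E[T_\epsilon]\le152(N+1)m$. NEPDCA with the constant rule needs at most $75(N+1)m$ subproblems.*

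*Proof.* The scaling of section 4 preserves the form (1.3), so let $L=\epsilon=1$. Then $c\le1/4$ and $\hat\alpha\le2$. Put

$$J=m^{N+1},\qquad\lambda=10(N+1),\qquad\mu=\frac1{2(N+1)},\qquad\xi=\lambda\sqrt c,$$

and fix $U>\eta/\lambda$. Choose $A$ and $b$ so that

$$f_s(x)=\frac\mu2(x_1-\lambda)^2+\frac1{2J}(x_2-U)^2+\frac12\sum_{j\ge3}x_j^2,$$

and let $x^0=(0,\,U+J\xi,\,0,\dots,0)$.

(i) We have $F^*=0$ and $F(x^0)=\mu\lambda^2/2+J\xi^2/2\le75(N+1)$. Consider the set

$$\Omega=\{x:\ 0\le x_1\le\lambda,\ x_2\ge U,\ x_3=\dots=x_n=0\}.$$

On $\Omega$ we have $F=f_s$ and $g=\lambda(x_1+x_2)$. A piece $\lambda\langle s,x\rangle$ with $s_2=1$ lies within $2\lambda^2\le\eta$ of $g$. Any other piece lies at least $\lambda U>\eta$ below $g$. Thus $\mathcal A_\eta(x)$ consists of the $m$ pieces with $s_2=1$.

The subproblem of piece $s$ is solved by soft-thresholding $x-\nabla f_s(x)+\lambda s$ at level $\lambda$. For these $m$ pieces, the solution has $x_j^+=0$ for $j\ge3$, and

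$$x_2^+=x_2-\frac{x_2-U}J,\qquad x_1^+=\begin{cases}x_1+\mu(\lambda-x_1)&\text{if }s_1=1,\\0&\text{otherwise}.\end{cases}$$

Hence the iterates stay in $\Omega$, whatever the memory is.

(ii) Call the unique piece with $s_1=s_2=1$ *good*. It is active on $\Omega$, so its trial point is always accepted by (2.1). By the union bound, with probability at least $1/2$ the first $J/2$ draws contain no $N+1$ consecutive good ones. Assume that this event occurs.

We show by induction that the trial point is accepted at every iteration $k<J/2$. If all earlier ones were accepted, the step in the second coordinate has length

$$\xi_k=\xi(1-1/J)^k\ge\xi/2.$$

It lowers the second term of $f_s$ by $(1-1/(2J))\xi_k^2$.

Suppose that draw $k$ is not good and is immediately preceded by exactly $j\le N$ good draws. Then $x_1^{k-j}=0$ and $x_1^k\le j\mu\lambda\le\lambda/2$. The trial point also has first coordinate zero. Therefore

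$$R_k-F(x^+)\ge F(x^{k-j})-F(x^+)\ge\Big(1-\frac1{2J}\Big)\xi_k^2\ge\frac c2\xi_k^2+\frac{\xi^2}8\ge\frac c2\big(\xi_k^2+(x_1^k)^2\big).$$

This is (1.4), and the induction is complete.

It follows that $x_1^k\le\lambda/2$ for all $k\le J/2$. At these points, the model of the good piece decreases along the first coordinate with slope $\mu(\lambda-x_1^k)\ge5/2$. Hence $\Gamma(x^k)\ge(5/2)^2/(2\hat\alpha)>1$.

(iii) Apply Theorem 1(i), with memory zero and with $m$ in place of $I$, and Remark 2. ∎

## 6. Concluding remarks.

For Lipschitz objectives, we determined the worst-case expected complexity of RNEPDCA under the constant and BB rules, up to factors independent of $I$ and $\epsilon$. In the limit of high accuracy, each additional unit of memory multiplies the cost by $I$. Sampling, which is meant to avoid a factor $I$ per iteration, can thus cost a factor of order $I^N$ more than enumeration under the constant rule. Damping the reference value removes this effect without any additional subproblem or function evaluation.

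These are worst-case statements, and they do not conflict with the good performance reported in [14]. Two questions remain open. The first is whether all of formula (1.5) stays sharp when the gradients of the pieces are required to be $O(L)$-Lipschitz. The second is whether the slowdown of Theorem 4 occurs on model (1.3) under the BB rule.

## REFERENCES

[1] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[2] C. Cartis, Ph. R. Sampaio, and Ph. L. Toint, *Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization*, Optimization, 64 (2015), pp. 1349–1361.

[3] A. De Marchi, *Proximal gradient methods beyond monotony*, J. Nonsmooth Anal. Optim., 4 (2023).

[4] W. Feller, *An Introduction to Probability Theory and Its Applications, Vol. I*, 3rd ed., Wiley, New York, 1968.

[5] Z. Feng and Y. Yuan, *A Perturbed DCA for Computing d-Stationary Points of Nonsmooth DC Programs*, preprint, arXiv:2601.02084, 2026.

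[6] D. Gale, *Neighborly and cyclic polytopes*, in Convexity, Proc. Sympos. Pure Math. 7, AMS, Providence, RI, 1963, pp. 225–232.

[7] J.-Y. Gotoh, A. Takeda, and K. Tono, *DC formulations and algorithms for sparse optimization problems*, Math. Program., 169 (2018), pp. 141–176.

[8] G. N. Grapiglia and E. W. Sachs, *On the worst-case evaluation complexity of non-monotone line search algorithms*, Comput. Optim. Appl., 68 (2017), pp. 555–577.

[9] S. Gratton and Ph. L. Toint, *Iteration Complexity of the Difference-of-Convex Algorithm for Unconstrained Optimization: A Simple Proof*, preprint, arXiv:2601.15970, 2026.

[10] D. Greenstein and N. Hallak, *Achieving Directional-Stationarity from a Single Random Direction Step*, preprint, arXiv:2605.22045, 2026.

[11] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

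[12] H. A. Le Thi, V. N. Huynh, and T. Pham Dinh, *Finding Directional Stationary Points of DC Programs*, preprint, arXiv:2605.15838, 2026.

[13] Z. Lu and L. Xiao, *A randomized nonmonotone block proximal gradient method for a class of structured nonlinear programming*, SIAM J. Numer. Anal., 55 (2017), pp. 2930–2955.

[14] Z. Lu and Z. Zhou, *Nonmonotone enhanced proximal DC algorithms for a class of structured nonsmooth DC programming*, SIAM J. Optim., 29 (2019), pp. 2725–2752.

[15] Z. Lu, Z. Zhou, and Z. Sun, *Enhanced proximal DC algorithms with extrapolation for a class of structured nonsmooth DC minimization*, Math. Program., 176 (2019), pp. 369–401.

[16] Y.-S. Niu, *RA-DCA: A Randomized Active-Set DCA for Directional Stationarity in Max-Structured DC Programs*, preprint, arXiv:2605.23550, 2026.

[17] J.-S. Pang, M. Razaviyayn, and A. Alvarado, *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res., 42 (2017), pp. 95–118.

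[18] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[19] S. J. Wright, R. D. Nowak, and M. A. T. Figueiredo, *Sparse reconstruction by separable approximation*, IEEE Trans. Signal Process., 57 (2009), pp. 2479–2493.

[20] H. Zhang and W. W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim., 14 (2004), pp. 1043–1056.
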